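# Approximation Schemes for Redundancy Elimination: 2CNF Formulae with a Single Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the smallest irredundant equivalent subset (I.E.S.) of a 2CNF formula can be approximated. A consistent formula splits into the clauses that contain an implied literal and those that do not, and minimizing either part is known to be NP-hard. We show that the first part has a polynomial-time approximation scheme, even with nonnegative clause weights. In particular, so do the 2CNF formulae with a single model. With unit weights, ratio $1+\varepsilon$ is reached in time $2^{1/\varepsilon}$ times a polynomial, and under the Exponential Time Hypothesis this exponent is optimal up to a constant factor. The weighted scheme extends to Horn formulae with a single model whose definite clauses have at most two literals and whose negative clauses have bounded length.

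## 1 Introduction

Removing redundant clauses from a formula leads to an irredundant equivalent subset (I.E.S.) [Lib05], whose size depends on which clauses are removed. Liberatore [Lib08] analyzed the problem of finding a smallest I.E.S. of a 2CNF formula by separating three cases:

1. the formula is inconsistent;
2. the formula is consistent, and we consider its *implied part*, made of the clauses containing an implied literal;
3. the formula is consistent, and we consider its *free part*, made of the other clauses.

The first case was later shown to be polynomial [BM06]; see [KC26] for recent work on it. The other two are proved NP-hard in [Lib08], for different reasons. The free part encodes the minimum strongly connected spanning subgraph problem. The implied part encodes the search for a simple cycle through two given nodes.

We ask whether these two sources of hardness also obstruct approximation to the same extent. The strongly connected spanning subgraph problem has no polynomial-time approximation scheme (PTAS) unless P = NP [KRY95]. It can be approximated within $3/2$ with unit weights [Vet01, BDK09] and within $2$ with arbitrary weights [FJ81], and slightly smaller ratios have recently been announced [HY26]. We know of no earlier work on approximating the implied part. The literature on approximate Horn minimization [BG14, BČM26] is about a different problem, in which new clauses may be introduced.

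The three cases turn out to be all different. For unit weights the situation is as follows, where the entry in bold is new.

| | inconsistent | implied part | free part |
|---|---|---|---|
| exact | P | NP-hard | NP-hard |
| within $1+\varepsilon$ | P | **time $2^{1/\varepsilon}\cdot$ poly** | NP-hard for some $\varepsilon$ |

In more detail, we prove the following results.

- With unit weights, the implied part can be approximated within $1+\varepsilon$ in time $2^{1/\varepsilon}\cdot\mathrm{poly}$. Ratio $1+1/\log n$ is therefore reached in polynomial time, where $n$ is the number of variables. Under the Exponential Time Hypothesis (ETH), neither time $2^{o(1/\varepsilon)}\cdot\mathrm{poly}$ nor polynomial-time ratio $1+o(1/\log n)$ is possible (Theorems 1 and 2).
- With arbitrary nonnegative weights, the implied part still has a PTAS (Theorem 5). As a result, consistent 2CNF formulae admit exactly the same constant ratios greater than one as strongly connected spanning subgraphs (Corollary 1).
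- The weighted scheme extends to Horn formulae with a single model, if definite clauses have at most two literals and negative clauses have bounded length. Unless P = NP, neither bound can be dropped (Theorems 6 and 7).

The weighted case rests on a result about graphs: for every fixed $k$, there is a PTAS for the lightest subgraph containing a spanning arborescence and paths between $k$ given pairs of nodes (Theorem 3). The arborescence alone [Edm67] and the paths alone [FR06] can be optimized in polynomial time, and the union of the two solutions gives ratio $2$. The difficulty is to make them share edges. We also obtain a PTAS for the lightest subgraph preserving reachability from $k$ given nodes (Corollary 2). Other connectivity problems with several roots are studied in [CL13, Suc16].

The weighted scheme is slow: the degree of its polynomial is doubly exponential in $1/\varepsilon$. We do not know whether this can be avoided.

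## 2 Preliminaries

A formula $\Pi$ is a set of nonempty clauses, none containing a variable twice. Models are assignments to the variables of $\Pi$.

**Definition 1 ([Lib05])** *An I.E.S. of $\Pi$ is a subset of $\Pi$ that is equivalent to $\Pi$ and is minimal under inclusion with this property.*

Every clause has a nonnegative rational weight, and $w(\cdot)$ denotes total weight. We write $\|\Pi\|$ for the length of the input, and assume $0<\varepsilon\le 1$.

NOTATION: $\mathrm{opt}(\Pi)$ is the least weight of an I.E.S. of $\Pi$.

Entailment is polynomial for 2CNF and Horn formulae. An equivalent subset can therefore be reduced to an I.E.S. in polynomial time without increasing its weight, and our algorithms only need to produce equivalent subsets.

Graphs are directed unless otherwise stated. An edge $(x,y)$ has tail $x$ and head $y$. It *enters* the sets containing $y$ but not $x$, and *leaves* those containing $x$ but not $y$. For a set of edges $H$, we write $H[X]$ for those with both ends in $X$. A *component* is a strongly connected component. A *source* of $H$ is a component of the spanning subgraph with edges $H$ that no edge of $H$ enters. Every nonempty set of nodes that no edge of $H$ enters contains a source.

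### 2.1 The Implied Part and the Free Part

Let $\Pi$ be a consistent 2CNF formula. After changing signs, we may assume that its implied literals form a set $V$ of variables.

NOTATION: $\Pi_1$ is the set of clauses of $\Pi$ in which a variable of $V$ occurs positively, and $\Pi_0=\Pi\setminus\Pi_1$.

If $\neg a\vee l\in\Pi$ with $a\in V$, then $l\in V$. Hence $\Pi_0$ does not mention $V$. Moreover, $\Pi\equiv\Pi_0\cup V$, and $\Pi_0$ implies no literal. If $\Pi$ has a single model, $\Pi_0$ is empty.

**Definition 2** *A support of $\Pi$ is a set $\Sigma\subseteq\Pi_1$ such that $\Sigma\cup\Pi_0\models V$. The least weight of a support is $\mathrm{opt}_1(\Pi)$.*

The next lemma restates the separation of the two parts found in [Lib08, Section 2.2].

**Lemma 1** *A subset $\Pi'$ of $\Pi$ is equivalent to $\Pi$ if and only if $\Pi'\cap\Pi_0\equiv\Pi_0$ and $\Pi'\cap\Pi_1$ is a support. In particular, $\mathrm{opt}(\Pi)=\mathrm{opt}(\Pi_0)+\mathrm{opt}_1(\Pi)$.*

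*Proof.* Let $\Pi'\equiv\Pi$. Setting $V$ to true turns these formulae into $\Pi'\cap\Pi_0$ and $\Pi_0$, which are therefore equivalent. The set $(\Pi'\cap\Pi_1)\cup\Pi_0$ contains $\Pi'$, so it implies $V$. Conversely, the two conditions give $\Pi'\models\Pi_0$ and then $\Pi'\models V$. □

The free part is a known graph problem. Let SCSS be the problem of finding a lightest strongly connected spanning subgraph of a strongly connected graph.

**Lemma 2** *If SCSS can be approximated within $\alpha$ in polynomial time, so can $\mathrm{opt}(\Pi_0)$. This holds both for arbitrary weights and for unit weights.*

*Proof.* Represent each clause $l\vee l'$ by the edge $(\neg l,l')$ and its mirror image $(\neg l',l)$. Since no literal is implied, a subset of $\Pi_0$ is equivalent to $\Pi_0$ exactly when its graph has the same reachability relation [Lib08, Lemma 3]. This amounts to two kinds of conditions. Each component must remain strongly connected. Also, an edge must remain from a component $C$ to a component $C'$ whenever $C'$ is an immediate successor of $C$ in the reachability order.

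No path joins a literal to its negation, so no condition is its own mirror image. Each clause is thus relevant to at most one pair of mirror conditions, and gives one edge to each of the two. We solve one condition of each pair, by the algorithm for SCSS or by taking a lightest edge. □

### 2.2 Anchors

Among the implied variables, truth propagates along the clauses $\neg a\vee b$. It has to start somewhere, for example at a clause $a\vee b$ whose variables are made equivalent by the selected implications. The following problem captures this.

**Definition 3** *An instance of the anchor problem is a graph with a list of nonempty sets of nodes, called anchors. Edges and anchors have nonnegative weights. A solution is a set $H$ of edges and a set $\mathcal K$ of anchors such that every source of $H$ contains an anchor of $\mathcal K$. Its cost is $w(H)+w(\mathcal K)$. The rank of the instance is the largest size of an anchor.*

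Equivalently, every nonempty set that no edge of $H$ enters must contain an anchor of $\mathcal K$. A set may be listed as an anchor more than once. We only consider instances that have a solution.

Given $\Pi$, we build an instance of rank at most two on the nodes $V$. Each clause $\neg a\vee b$ with $a,b\in V$ gives an edge $(a,b)$. The anchors are:

1. $\{a\}$, for each unit clause $a$;
2. $\{a,b\}$, for each clause $a\vee b$ with $a,b\in V$;
3. $\{a,b\}$, for each pair of clauses $a\vee l$ and $b\vee l'$ such that $a,b\in V$ (possibly $a=b$), the variables of $l$ and $l'$ are not in $V$, and $\Pi_0\cup\{l,l'\}$ is inconsistent.

Each edge or anchor weighs as much as the clauses it comes from.

**Lemma 3** *The optimum of this instance is $\mathrm{opt}_1(\Pi)$. The clauses of any solution form a support whose weight is at most the cost of the solution.*

*Proof.* Let $\Sigma\subseteq\Pi_1$ and $\emptyset\ne S\subseteq V$. The formula $\Sigma\cup\Pi_0$ has a model making $S$ false and $V\setminus S$ true if and only if:

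- no edge of $\Sigma$ enters $S$;
- no anchor of $\Sigma$ of the first two kinds is contained in $S$;
- $\Pi_0$ is consistent with the set of the literals $l$, over variables not in $V$, such that $a\vee l\in\Sigma$ for some $a\in S$.

The models of a 2CNF formula are closed under taking the majority of three. Hence a minimal set of literals inconsistent with $\Pi_0$ has at most two elements. It has exactly two, since $\Pi_0$ is consistent and implies no literal. The last condition therefore says that $S$ contains no anchor of the third kind with both clauses in $\Sigma$.

It follows that $\Sigma$ is a support exactly when its edges and anchors form a solution. This proves the second claim. For the first, take a lightest support and keep one of its anchors in each source. These anchors are disjoint, so no two of them share a clause. The resulting solution costs at most $\mathrm{opt}_1(\Pi)$. □

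**Lemma 4** *An instance of the anchor problem splits into independent instances on the components of its graph. The rank does not increase, and each new anchor has the weight of an original edge.*

*Proof.* For a component $C$, keep the edges and anchors inside $C$. Turn each edge $(a,b)$ entering $C$ into an anchor $\{b\}$ of the same weight. The sources of $H$ are exactly those sources of the graphs $(C,H[C])$ that no edge of $H$ enters from outside $C$. An anchor meeting two components is in no source and can be discarded. The solutions of the instance therefore correspond to the tuples of solutions of the new instances, with the same total cost. □

## 3 Size of I.E.S.

In this section all clauses have weight one. By Lemmas 3 and 4, we may consider a strongly connected graph $G$ on $n$ nodes, with edges of weight one and anchors $\{u,v\}$ of weight one or two. We allow $u=v$.

### 3.1 Size of I.E.S.: Chains of Cycles

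As observed in [Lib08, Section 5.2], the cost depends on how many simple cycles are needed to link $u$ and $v$. We first make this exact. Two nodes are *cocyclic* if some simple cycle contains both. The ends of every edge of $G$ are cocyclic.

NOTATION: $\mu(u,v)$ is the least $\ell$ for which there is a *chain* $u=x_0,x_1,\dots,x_\ell=v$ whose consecutive nodes are cocyclic.

**Lemma 5** *The optimum is the minimum over all anchors $K=\{u,v\}$ of*
$$w(K)+n-1+\mu(u,v).$$
*Given a chain of length $\ell$ from $u$ to $v$ together with its cycles, a solution of cost at most $w(K)+n-1+\ell$ can be built in polynomial time.*

*Proof.* An *ear* of a subgraph is a simple path or cycle that starts and ends in the subgraph, has at least one inner node, and has all inner nodes outside the subgraph. Adding an ear preserves strong connectivity, and adds one more edge than nodes.

Given the chain, start from the single node $u$. For $i=1,\dots,\ell$, if $x_i$ is not yet in the subgraph, add the ear containing $x_i$ that lies on the cycle through $x_{i-1}$ and $x_i$. Then attach the remaining nodes one at a time, each by an edge from a node already attached. The result has at most $n-1+\ell$ edges and a single source, which contains $K$.

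Conversely, let $Z$ be a source of a solution $(H,\mathcal K)$, and let $K=\{u,v\}\in\mathcal K$ be contained in $Z$. Starting from $u$, add ears of $H[Z]$ until all nodes of $Z$ are covered. Each ear forms a simple cycle with a possibly empty path of the previous subgraph. After $i$ ears, all covered nodes $x$ thus satisfy $\mu(u,x)\le i$. Hence $|H[Z]|\ge|Z|-1+\mu(u,v)$. Every node outside $Z$ is the head of an edge of $H$, or else is a source by itself and needs its own anchor. These nodes add at least $n-|Z|$ to the cost. □

### 3.2 Size of I.E.S.: The Approximation Scheme

Deciding whether two nodes are cocyclic is NP-complete [FHW80]. Nevertheless, $\mu$ can be approximated, because only some cocyclic pairs need to be found. We guess a short path and close it by an arbitrary one, as is done when searching for long cycles [GN08]. The levels of a breadth-first search confine the guesses to small sets.

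**Lemma 6** *For every integer $b\ge1$, a chain from $u$ to $v$ of length at most $\mu(u,v)+n/(b+1)$ can be found, together with its cycles, in time $2^b n^{O(1)}$.*

*Proof.* We maintain an undirected graph $U$ of cocyclic pairs, each stored with a cycle. Initially, $U$ contains the pair of ends of each edge of $G$. Level $N_i$ is the set of nodes at distance $i$ from $u$ in $U$. It is *small* if it has at most $b$ nodes.

For each small level $N_i$ with $i\ge1$, each $S\subseteq N_i$, and all $x\in N_{i-1}$ and $z\in N_{i+1}$, we search $G$ for:

- a simple path from $x$ to $z$ with all inner nodes in $S$;
- a simple path from $z$ to $x$ avoiding $S$.

If both exist, they form a simple cycle. We then add $\{x,z\}$ to $U$, recompute the levels, and start again. The pair is new, since the levels of its nodes differ by two. There are thus at most $n^2$ rounds. When all searches fail, we output a shortest path from $u$ to $v$ in $U$. Let $\ell$ be its length.

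At this point no simple cycle has nodes both below and above a small level $N_i$. Indeed, an edge of $G$ changes the level by at most one. Such a cycle would contain a path from $N_{i-1}$ to $N_{i+1}$ whose inner nodes form a set $S\subseteq N_i$. The rest of the cycle avoids $S$, so a search would have succeeded.

Every chain from $u$ to $v$ must therefore visit each small level among $N_1,\dots,N_\ell$. At most $n/(b+1)$ levels are not small, so $\mu(u,v)\ge\ell-n/(b+1)$. □

**Theorem 1** *For a consistent 2CNF formula $\Pi$ with unit weights, a support of size at most $(1+\varepsilon)\,\mathrm{opt}_1(\Pi)$ can be found in time $2^{1/\varepsilon}\|\Pi\|^{O(1)}$. If $\Pi$ has a single model, this gives an I.E.S. of size at most $(1+\varepsilon)\,\mathrm{opt}(\Pi)$.*

*Proof.* In each component, apply Lemma 6 with $b=\lfloor1/\varepsilon\rfloor$ to every anchor, and keep the best of the solutions built by Lemma 5. In a component with $n$ nodes, the error is at most $\varepsilon n$, while the optimum is at least $n$ by Lemma 5. The claims follow from Lemmas 1, 3 and 4. □

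### 3.3 Size of I.E.S.: Optimality of the Scheme

ETH states that, for some $c>0$, satisfiability of 3CNF formulae on $n$ variables cannot be decided in time $O(2^{cn})$. By the sparsification lemma [IPZ01], the same then holds with the number of clauses in place of $n$. The reduction of [FHW80] from satisfiability to two disjoint paths uses a constant number of nodes per variable, clause and literal occurrence. This gives the following.

**Property 1 ([FHW80, IPZ01])** *Under ETH, there is $c>0$ such that the following cannot be decided in time $O(2^{cN})$: given a graph on $N$ nodes and distinct nodes $s_1,t_1,s_2,t_2$, are there node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?*

The next proof is a quantitative form of the reduction in [Lib08, Theorem 6].

**Theorem 2** *Assume ETH. For 2CNF formulae with unit weights, $n$ variables and a single model, $\mathrm{opt}(\Pi)$ cannot be approximated within $1+\varepsilon$ in time $2^{o(1/\varepsilon)}\|\Pi\|^{O(1)}$, nor within $1+o(1/\log n)$ in polynomial time.*

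*Proof.* Given an instance of Property 1, add nodes $u,v$ and edges $(u,s_1)$, $(t_1,v)$, $(v,s_2)$, $(t_2,u)$. The two paths exist if and only if $u$ and $v$ are cocyclic. We may assume that $u$ and $v$ are in the same component. We delete all other components, and let $N$ be the number of remaining nodes.

Let $\Pi$ contain $u\vee v$ and a clause $\neg a\vee b$ for each edge $(a,b)$. Its only model makes all variables true. By Lemmas 3 and 5, $\mathrm{opt}(\Pi)=N+\mu(u,v)$. This is $N+1$ if the paths exist, and at least $N+2$ otherwise. Ratio $1+1/(N+2)$ separates the two cases, which proves the first claim.

For the second, fix $\delta>0$ and take $\lceil2^{\delta N}\rceil$ copies of $\Pi$ on disjoint variables. Now $\log n\ge\delta N$, so a ratio $1+o(1/\log n)$ is below $1+1/(N+2)$ for all large $N$. The two cases are then separated in time $2^{O(\delta N)}$, after polynomial preprocessing. For small $\delta$ this contradicts Property 1. □

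## 4 Weight of I.E.S.

With weights, Lemma 5 fails in two ways. An ear may be expensive, and the best solution may have many sources inside one component. We first solve the problem with a single source, and then reduce the general case to it.

**Definition 4** *An instance of the rooted problem is a graph $G$ with nonnegative edge weights, a root, and pairs of nodes $(s_1,t_1),\dots,(s_k,t_k)$. A solution is a set of edges in which every node is reachable from the root and every $t_i$ is reachable from $s_i$. We seek a lightest solution.*

We assume that a solution exists, that $k\ge1$, and that $s_i\ne t_i$. The case $k=0$ is the minimum arborescence problem [Edm67]. Let $V$ be the set of nodes and $n=|V|$. For convenience, we add a new root outside $V$, with one edge of weight zero to the old root. The distance from $x$ to $y$ in $G$ is $d(x,y)$.

For the analysis, fix an optimal solution
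$$H=T\cup Q_1\cup\dots\cup Q_k,$$
where $T$ is a spanning arborescence and $Q_i$ is a simple path from $s_i$ to $t_i$.

The plan is to divide $V$ into a sequence of cells such that few edges of $H$ go forward across each boundary. Dynamic programming finds these edges. Inside each cell, the arborescence and the paths are bought separately, and we show that the cells can be chosen so that this wastes little. Guessing the edges of an optimal solution in cuts that it crosses few times is an idea used for the path version of the traveling salesman problem [TV19, TVZ20]. Here the number of edges going backward is unbounded, and they are left to the arborescence computations.

### 4.1 Weight of I.E.S.: Layouts

A *layout* is an ordered partition $X_1,\dots,X_p$ of $V$ into nonempty *cells*. Its *prefixes* are the sets $P_j=X_1\cup\dots\cup X_j$, with $P_0=\emptyset$. It has *width at most* $\kappa$ if at most $\kappa$ edges of $H$ leave each prefix. We always take $\kappa\ge1$.

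NOTATION: $g(\kappa)=(3k+4)\kappa$.

Consider a layout of width at most $\kappa$. Let $E_j$ be the set of edges of $H$ that leave $P_{j-1}$ or $P_j$, so that $|E_j|\le2\kappa$. We associate three kinds of objects with the cell $X_j$.

**Ports.** For each edge of $T\cap E_j$, start at its tail and climb $T$ to the first node not in $P_{j-1}$, which may be the tail itself. If this node is in $X_j$, it is a *port*. There are at most $2\kappa$ ports. The *stem* of a port is the longest path of $T$ that ends at the port and has all its nodes in $X_j$.

**Segments.** The union of the stems is a forest whose leaves are ports, so it has at most $2\kappa$ branching nodes. Cutting it at ports and branching nodes gives at most $4\kappa$ edge-disjoint paths, and every stem is a concatenation of some of them. These paths are *segments*.

The maximal subpaths of each $Q_i$ with all nodes in $X_j$ are also segments, even if they consist of one node. Between two consecutive ones, $Q_i$ uses an edge of $E_j$. Each $Q_i$ thus gives at most $2\kappa+1$ segments. In total, a cell has at most $g(\kappa)$ segments, and each edge is on at most $k+1$ of them.

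**Gates.** An edge entering $X_j$ is a *gate* in any of these cases:

- it is on some $Q_i$;
- it is in $T$ and its tail is in $P_{j-1}$;
- it is in $T$ and its head is the first node of a stem.

There are at most $k(2\kappa+1)+3\kappa\le g(\kappa)$ gates.

The *waste* of a layout is the sum of $d(s,t)$ over all segments of all cells, where $s$ and $t$ are the first and last node of the segment. We need a layout with small waste whose prefixes can be listed without knowing $H$.

**Lemma 7** *Let $h\ge1$ be an integer, and define $\kappa_0=1$ and $\kappa_{i+1}=2\kappa_i+2h\,g(\kappa_i)^2$. In time $\|G\|^{O(2^hg(\kappa_h))}$ one can compute a family $\mathcal F$ of subsets of $V$ that contains all prefixes of some layout of width at most $\kappa_h$ and waste at most $(k+2)\,w(H)/h$.*

*Proof.* We define layouts $\pi_0,\dots,\pi_h$, each refining the previous one, such that $\pi_i$ has width at most $\kappa_i$. The layout $\pi_0$ has the single cell $V$, which no edge leaves. A *ball* is $\emptyset$, $V$, or a set $B(s,\rho)=\{x\in V\mid d(s,x)\le\rho\}$ with $s\in V$ and $\rho\ge0$. There are at most $n^2+2$ balls.

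*Refinement.* Let $X=X_j$ be a cell of $\pi_i$, and let $g=g(\kappa_i)$. Let $\sigma$ be a segment of $X$ from $s$ to $t$. A ball $B(s,\rho)$ is *thin* for $\sigma$ if at most $hg$ edges of $H[X]$ leave it.

An edge $(x,y)$ leaves $B(s,\rho)$ exactly when $d(s,x)\le\rho<d(s,y)$. These radii form an interval of length at most $w(x,y)$. The radii whose ball is not thin therefore have measure at most $w(H[X])/(hg)$. On the other hand, some edge of $\sigma$ leaves $B(s,\rho)$ whenever $0\le\rho<d(s,t)$. Hence
$$d(s,t)\le\frac{w(H[X])}{hg}+w(\text{edges of $\sigma$ leaving a ball thin for $\sigma$}).\tag{1}$$

Let $\iota_\sigma(x)$ be the number of distinct balls thin for $\sigma$ that do not contain $x$. These balls are nested. Each set $\{x\in V\mid\iota_\sigma(x)\le c\}$ is therefore a thin ball, $\emptyset$, or $V$, and is left by at most $hg$ edges of $H[X]$.

Order the segments of $X$ arbitrarily, and let $\iota(x)$ be the vector of the numbers $\iota_\sigma(x)$. Split $X$ into classes of nodes with equal vectors, and order the classes lexicographically. A cell without segments is left unchanged. Doing this in every cell gives $\pi_{i+1}$.

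*Width.* A new prefix has the form
$$P=P_{j-1}\cup\{x\in X\mid\iota(x)\le_{\rm lex}c\}$$
for a vector $c$. An edge of $H$ that leaves $P$ and is not in $H[X]$ belongs to $E_j$. There are at most $2\kappa_i$ such edges.

Now let $(x,y)\in H[X]$ leave $P$, and let $\sigma$ be the first coordinate where $\iota(x)$ and $\iota(y)$ differ. The vector $c$ agrees with both on the earlier coordinates. Hence $\iota_\sigma(x)\le c_\sigma\le\iota_\sigma(y)$, with at least one inequality strict. The edge thus leaves $\{\iota_\sigma<c_\sigma\}$ or $\{\iota_\sigma\le c_\sigma\}$. Over all $\sigma$ there are at most $2g$ such sets, each left by at most $hg$ edges of $H[X]$. The width of $\pi_{i+1}$ is therefore at most $\kappa_{i+1}$.

*Waste.* Let $W_i$ be the weight of the edges of $H$ with both ends in the same cell of $\pi_i$. The edges in the last term of (1) are counted in $W_i$ but not in $W_{i+1}$. Summing (1) over all segments of all cells, the waste of $\pi_i$ is at most
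$$w(H)/h+(k+1)(W_i-W_{i+1}).$$
Since $w(H)\ge W_0\ge\dots\ge W_h\ge0$, some $i<h$ has $W_i-W_{i+1}\le w(H)/h$. This $\pi_i$ is the required layout.

*The family.* Let $\mathcal F_0=\{\emptyset,V\}$. With $g=g(\kappa_i)$, let $\mathcal F_{i+1}$ consist of all sets $P\cup(P'\cap Y_1)$ such that $P,P'\in\mathcal F_i$ and, for some balls $B_1,B'_1,\dots,B_g,B'_g$,
$$Y_{g+1}=V,\qquad Y_a=B_a\cup(B'_a\cap Y_{a+1})\quad(1\le a\le g).$$
The condition $\iota(x)\le_{\rm lex}c$ is expressed by taking $B_a=\{\iota_\sigma<c_\sigma\}$ and $B'_a=\{\iota_\sigma\le c_\sigma\}$ for the $a$-th segment $\sigma$. Unused positions take $B_a=\emptyset$ and $B'_a=V$. By induction, $\mathcal F_i$ contains the prefixes of $\pi_i$.

Taking $P'=\emptyset$ shows that $\mathcal F_i\subseteq\mathcal F_{i+1}$. The definition does not depend on $H$, and $|\mathcal F_{i+1}|\le|\mathcal F_i|^2(n^2+2)^{2g}$. We take $\mathcal F=\mathcal F_h$. □

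### 4.2 Weight of I.E.S.: A Single Source

We now turn a layout into a solution, paying only its waste in addition to $w(H)$.

**Lemma 8** *Given $\kappa$ and a family $\mathcal F$ containing the prefixes of some layout of width at most $\kappa$ and waste $\Delta$, a solution of the rooted problem of weight at most $w(H)+\Delta$ can be found in time $|\mathcal F|^2\|G\|^{O(g(\kappa))}$.*

*Proof.* Let $q=2g(\kappa)$. A *state* $(P,D)$ consists of a set $P\in\mathcal F$ and a set $D$ of at most $q$ ordered pairs of nodes. A set of edges *satisfies* the state if it makes every node of $P$ reachable from some node outside $P$, and makes $y$ reachable from $x$ for every $(x,y)\in D$. The new root counts as a node outside $P$.

A *move* from $(P,D)$ to $(P',D')$, with $P\subsetneq P'$, is specified by a set $M$ of at most $q$ pairs. Let $\Gamma$ be the graph whose edges are the pairs in $D\cup M$. We require that $\Gamma$ contain a path from $x$ to $y$ for every $(x,y)\in D'$. Let $R$ consist of the nodes outside $P'$ and all nodes reachable from them in $\Gamma$. The move buys:

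1. a shortest path of $G$ for each pair in $M$;
2. a lightest set of edges with heads in $P'\setminus P$ that makes every node of $P'\setminus P$ reachable from $R$.

The second item is a minimum arborescence in the graph induced by $R\cup(P'\setminus P)$ with $R$ contracted. The move is allowed only if both items exist. Its cost is the sum of their weights. The algorithm finds a cheapest sequence of moves from $(\emptyset,\emptyset)$ to $(V,\{(s_1,t_1),\dots,(s_k,t_k)\})$ and outputs all edges bought. This is a shortest path computation in an acyclic graph, within the stated time.

*Correctness.* Take a set of edges satisfying $(P,D)$, and add those bought by a move. Every edge of $\Gamma$ is now realized by a path, and hence so is every pair of $D'$. The nodes of $R$ are reachable from outside $P'$. The same follows for $P'\setminus P$, and then for $P$. So $(P',D')$ is satisfied. A set satisfying the final state is a solution.

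*Cost.* We exhibit a sequence of moves that follows the layout. For $x\in P_j$, let $a_j(x)$ be the nearest ancestor of $x$ in $T$ outside $P_j$. A *run* of $Q_i$ in a set $Y$ is a maximal subpath with at least one edge whose edges all have their heads in $Y$. Let $D_j$ consist of:

- the pairs $(a_j(x),x)$ such that $x$ is the tail of an edge of $T$ leaving $P_j$;
- the pairs of ends of the runs of $Q_1,\dots,Q_k$ in $P_j$.

A run in $P_j$ ends at $t_i$ or just before an edge leaving $P_j$. Hence $|D_j|\le\kappa+k(\kappa+1)\le q$. The states $(P_0,D_0)$ and $(P_p,D_p)$ are the initial and the final one. Let $M_j$ consist of the gates of $X_j$ and the pairs of ends of its segments, so that $|M_j|\le q$. We check that $M_j$ specifies a move from $(P_{j-1},D_{j-1})$ to $(P_j,D_j)$.

A run in $P_j$ is a concatenation of runs in $P_{j-1}$ and runs in $X_j$. The former are represented in $D_{j-1}$. Each of the latter is a segment, possibly preceded by a gate. The pairs of $D_j$ coming from runs are thus joined in $\Gamma$. The other pairs are covered by the following claim.

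*If $x$ is the tail of an edge of $T\cap E_j$, then $\Gamma$ contains a path from $a_j(x)$ to $x$.*

We use induction on the depth of $x$ in $T$. If $x\in X_j$, let $y=x$. Otherwise $x\in P_{j-1}$ and the edge leaves $P_{j-1}$; we let $y=a_{j-1}(x)$, so that $(y,x)\in D_{j-1}$. If $y\notin P_j$, then $y=a_j(x)$ and we are done.

If $y\in P_j$, then $y$ is a port. Its stem is a concatenation of segments and is preceded in $T$ by a gate. Let $x'$ be the tail of this gate. Then $\Gamma$ contains a path from $x'$ to $x$. If $x'\notin P_j$, we have $x'=a_j(x)$. Otherwise $x'\in P_{j-1}$ and the gate is in $E_j$. The induction hypothesis then applies to $x'$, and $a_j(x')=a_j(x)$. This proves the claim.

Consider now any edge of $T$ entering $X_j$. If it is a gate, its tail is outside $P_j$ or is covered by the claim, so its head is in $R$. If it is not a gate, its tail is outside $P_j$, and hence in $R$. Therefore, the edges of $T$ that have their heads in $X_j$ and are not gates make all of $X_j$ reachable from $R$. They bound the cost of the second item.

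The path bought for a gate weighs no more than the gate. The move thus costs at most the weight of the edges of $H$ with heads in $X_j$, plus the distances between the ends of the segments of $X_j$. Summing over $j$ gives $w(H)+\Delta$. □

**Theorem 3** *The rooted problem with $k\ge1$ pairs can be approximated within $1+\varepsilon$ in time $\|G\|^{2^{2^{O(k/\varepsilon)}}}$.*

*Proof.* Apply Lemmas 7 and 8 with $h=\lceil(k+2)/\varepsilon\rceil$. For $C=2+2h(3k+4)^2$ we have $\kappa_{i+1}\le C\kappa_i^2$, and hence $\kappa_h\le C^{2^h}$. □

### 4.3 Weight of I.E.S.: Many Sources

An optimal solution of the anchor problem may use an unbounded number of anchors, so we cannot guess them. We show that they can be placed in disjoint members of a laminar family, that is, a family in which any two sets are nested or disjoint. The family is the one built by the minimum arborescence algorithm [Edm67, Ful74]. We include the proof because we need all sets of roots at once.

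**Lemma 9** *For a strongly connected weighted graph on $V$, one can compute in polynomial time a laminar family $\mathcal L$ of nonempty sets, containing $V$ and all singletons, and numbers $y_S\ge0$ for $S\in\mathcal L$, such that:*

1. *for every edge $e$, the sum of $y_S$ over the members $S$ entered by $e$ is at most $w(e)$;*
2. *for every $S\in\mathcal L$ and nonempty $R\subseteq S$, one can find in polynomial time a set of edges inside $S$ that makes all of $S$ reachable from $R$ and has weight*
$$\sum\{y_{S'}\mid S'\in\mathcal L,\ S'\subseteq S\setminus R\}.$$

*Proof.* An edge is *tight* if equality holds in the first condition. Start from the singletons, with $y=0$. While there are at least two maximal sets, increase $y_S$ for each maximal set $S$ until a tight edge enters it. The tight edges now contain a cycle through two or more maximal sets. Add their union to $\mathcal L$, with value zero, and call these sets its *children*. The first condition is maintained, and the edges of the cycle remain tight.

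For the second condition, we construct by induction on $S$ a set of tight edges that enters each member contained in $S\setminus R$ exactly once, and enters no other member. For a singleton, the empty set works. Otherwise, consider each child $S'$ of $S$. If $S'$ meets $R$, apply induction to $S'$ and $R\cap S'$. If not, take the edge of the cycle that enters $S'$, say at $x$, and apply induction to $S'$ and $\{x\}$. This edge enters exactly the members that are contained in $S'$ and contain $x$, as required.

Going around the cycle from a child that meets $R$ shows that all nodes of $S$ are reached. The weight is as stated because all chosen edges are tight. □

NOTATION: for $S\in\mathcal L$, $\mathrm{one}(S)$ is the least cost of a solution with a single source for the instance made of the nodes, edges and anchors inside $S$. It is $\infty$ if $S$ contains no anchor.

**Lemma 10** *The optimum of a strongly connected instance of the anchor problem is the minimum, over the nonempty families $\mathcal S$ of pairwise disjoint members of $\mathcal L$, of*
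$$\sum_{S\in\mathcal S}\mathrm{one}(S)\;+\;\sum\{y_{S'}\mid S'\in\mathcal L\text{ is disjoint from all }S\in\mathcal S\}.\tag{2}$$
*Any solutions for the sets $S\in\mathcal S$ can be completed in polynomial time to a solution of the whole instance, at an additional cost equal to the second sum.*

*Proof.* Given solutions for the sets in $\mathcal S$, add the edges provided by Lemma 9 for $V$ and $R=\bigcup\mathcal S$. A nonempty set that none of the selected edges enters must meet some $S\in\mathcal S$. Its intersection with $S$ is not entered by the solution for $S$, so it contains a selected anchor. We thus have a solution. This proves the last claim, and shows that the optimum is at most (2).

Conversely, let $(H,\mathcal K)$ be an optimal solution. For each source $Z$, let $S(Z)$ be the smallest member of $\mathcal L$ containing it. Let $\mathcal S$ consist of the sets $S(Z)$ that are minimal under inclusion. They are pairwise disjoint. For each $S\in\mathcal S$ fix one source $Z_S$ with $S(Z_S)=S$, and let $R$ be the union of these sources.

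If a member of $\mathcal L$ contains a source $Z$, it contains $S(Z)$, and hence some $Z_S$. A member disjoint from $R$ therefore contains no source, and is entered by an edge of $H$. By the first condition of Lemma 9, the edges of $H$ with heads outside $R$ weigh at least
$$\sum\{y_{S'}\mid S'\in\mathcal L,\ S'\cap R=\emptyset\}.$$
Each set in this sum is either disjoint from all members of $\mathcal S$, or contained in $S\setminus Z_S$ for exactly one $S\in\mathcal S$.

Let $K_S\in\mathcal K$ be an anchor contained in $Z_S$. The second condition of Lemma 9, applied to $S$ and $Z_S$, gives
$$\mathrm{one}(S)\le w(K_S)+w(H[Z_S])+\sum\{y_{S'}\mid S'\in\mathcal L,\ S'\subseteq S\setminus Z_S\}.$$
The edges of $H[Z_S]$ have their heads in $R$. Adding these inequalities therefore shows that (2) is at most $w(H)+w(\mathcal K)$. □

**Theorem 4** *The anchor problem of rank at most $k$ can be approximated within $1+\varepsilon$ in polynomial time for fixed $k$ and $\varepsilon$. The degree of the polynomial is $2^{2^{O(k/\varepsilon)}}$.*

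*Proof.* By Lemma 4 we may assume that the graph is strongly connected. Let $S\in\mathcal L$, let $K\subseteq S$ be an anchor, and let $r\in K$. A set of edges on $S$ has a single source, and this source contains $K$, exactly when all of $S$ is reachable from $r$ and $r$ is reachable from each node of $K$. This is a rooted problem with at most $k-1$ pairs. Trying all anchors, Theorem 3 gives a solution for $S$ of cost $c(S)\le(1+\varepsilon)\,\mathrm{one}(S)$. We set $c(S)=\infty$ if $S$ contains no anchor.

It remains to minimize (2) with $c$ in place of $\mathrm{one}$. Let $f(S)$ be this minimum when $\mathcal L$ is restricted to the subsets of $S$. Let $Y(S)$ be the sum of $y_{S'}$ over the members $S'\subseteq S$. Either $\mathcal S=\{S\}$, or some child $S_0$ of $S$ contains a member of $\mathcal S$. Hence
$$f(S)=\min\Big(c(S),\ \min_{S_0}\Big[f(S_0)+\sum_{S'\ne S_0}\min\big(f(S'),Y(S')\big)\Big]\Big),$$
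where $S_0$ and $S'$ range over the children of $S$. For a singleton, $f(S)=c(S)$. By Lemma 10, $f(V)$ is at most $1+\varepsilon$ times the optimum, and a solution of that cost can be built. □

### 4.4 Weight of I.E.S.: Consistent 2CNF Formulae

**Theorem 5** *For a consistent 2CNF formula $\Pi$ with nonnegative weights, a support of weight at most $(1+\varepsilon)\,\mathrm{opt}_1(\Pi)$ can be found in time $\|\Pi\|^{2^{2^{O(1/\varepsilon)}}}$. In particular, finding a lightest I.E.S. has a PTAS on 2CNF formulae with a single model.*

*Proof.* Combine Lemmas 1 and 3 with Theorem 4 for rank two. □

The implied part therefore adds nothing to the constant ratio of a general consistent formula.

**Corollary 1** *Let $\alpha>1$ be a constant. A lightest I.E.S. of a consistent 2CNF formula can be approximated within $\alpha$ in polynomial time if and only if SCSS can. This holds both for arbitrary weights and for unit weights.*

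*Proof.* An algorithm for SCSS handles the free part by Lemma 2, and Theorem 5 handles the implied part. Conversely, encode each edge $(a,b)$ of a strongly connected graph by $\neg a\vee b$, as in [Lib08, Theorem 7]. The equivalent subsets are exactly the strongly connected spanning subgraphs. □

Theorem 4 also applies to a problem that lies between the minimum arborescence, where $k=1$, and the minimum equivalent subgraph, where all nodes are given.

**Corollary 2** *For every fixed $k$, the following problem has a PTAS: given a graph with nonnegative weights and $k$ of its nodes, find a lightest subgraph in which each of these nodes reaches everything it reaches in the graph.*

*Proof.* We build an instance of the anchor problem on each component $C$ that is reachable from a given node. For each given node $r$ that reaches $C$, choose $r$ itself if $r\in C$. Otherwise choose an edge entering $C$ whose tail is reachable from $r$. Every such choice gives an anchor, made of the chosen nodes and the heads of the chosen edges. Its weight is that of the set of chosen edges. There are polynomially many anchors, each of size at most $k$.

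By induction along a topological order of the components, a set $H$ of edges is feasible exactly when, for each such $C$, every source of $(C,H[C])$ contains an anchor whose edges are in $H$. Disjoint anchors share no edge, so the optimum is the sum of the optima of these instances. Theorem 4 applies to each of them. □

## 5 Horn Formulae

A Horn clause is *definite* if it contains a positive literal, and *negative* otherwise. Negative clauses play the role of anchors, and Theorem 4 allows them to have any bounded length.

**Theorem 6** *For every fixed $k$, finding a lightest I.E.S. has a PTAS on the Horn formulae with nonnegative weights and a single model in which definite clauses have at most two literals and negative clauses have at most $k$.*

*Proof.* Let $V_1$ and $V_0$ be the sets of true and false variables in the model. A subset $\Sigma$ of the formula is equivalent to it exactly when $\Sigma$ has no other model. We build an instance of the anchor problem on $V_1\cup V_0$:

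- a clause $\neg a\vee b$ gives the edge $(a,b)$ if $a,b\in V_1$, and the edge $(b,a)$ if $a,b\in V_0$;
- a unit clause $a$ gives the anchor $\{a\}$;
- a negative clause gives the anchor made of its variables in $V_0$, which is nonempty.

Weights are those of the clauses. The remaining clauses have the form $\neg a\vee b$ with $a\in V_0$ and $b\in V_1$, and give nothing.

Suppose that the edges and anchors of $\Sigma$ do not form a solution. Some source then contains none of these anchors. It lies within $V_1$ or within $V_0$, since no edge joins the two sets. In both cases, flipping its variables gives a second model of $\Sigma$.

Suppose instead that they form a solution, and take any model of $\Sigma$. The variables of $V_1$ that it makes false form a set that no edge of $\Sigma$ enters and that contains no anchor of $\Sigma$. This set is therefore empty. Now that $V_1$ is known to be true, the same argument applies to the variables of $V_0$ that the model makes true. So $\Sigma$ has a single model.

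Theorem 4 concludes the proof. □

Both bounds on the length of clauses are needed.

**Theorem 7** *Unless P = NP, finding a smallest I.E.S. has no PTAS on Horn formulae with a single model, in either of the following cases:*

1. *the definite clauses are binary, and there is one negative clause of unbounded length;*
2. *the definite clauses have at most three literals, and the only negative clause is a unit clause.*

*Proof.* SCSS with unit weights has no PTAS unless P = NP [KRY95]. Take a strongly connected graph on $x_1,\dots,x_N$ with $N\ge3$, and let $\tau\ge N$ be its optimum. Encode each edge $(x_i,x_j)$ by $\neg x_i\vee x_j$.

For the first case, add $\neg x_1\vee\dots\vee\neg x_N$. The only model makes all variables false. A subset is equivalent exactly when it contains the long clause and its edges form a strongly connected spanning subgraph. The optimum is $\tau+1$.

For the second case, write $z_1$ for $x_1$, take new variables $z_2,\dots,z_N$, and add instead the $2N-2$ clauses
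$$\neg z_{i-1}\vee\neg x_i\vee z_i\ \ (2\le i\le N),\qquad\neg z_i\vee x_1\ \ (2\le i<N),\qquad\neg z_N.$$
Together with the edges of any strongly connected spanning subgraph, they force all variables to be false.

Each added clause is needed, because some assignment violates it and no other clause of the formula. For the ternary clause containing $z_i$ positively, make exactly the $x_j$ and $z_2,\dots,z_{i-1}$ true. For $\neg z_i\vee x_1$, make only $z_i$ true. For $\neg z_N$, make everything true.

If the selected edges do not form a strongly connected spanning subgraph, some nonempty proper set $S$ of nodes is left by none of them. Make $x_i$ true exactly when $x_i\in S$, and $z_i$ true exactly when $x_1,\dots,x_i\in S$. This is a second model. The optimum is therefore $\tau+2N-2\le3\tau$.

In both cases, ratio $1+\varepsilon$ for the formula gives ratio $1+3\varepsilon$ for the graph. □

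## A Notations

| Symbol | Meaning |
|---|---|
| $\Pi_1$, $\Pi_0$ | implied part and free part of $\Pi$ |
| $\mathrm{opt}(\Pi)$, $\mathrm{opt}_1(\Pi)$ | least weight of an I.E.S. and of a support |
| $H[X]$ | edges of $H$ with both ends in $X$ |
| $\mu(u,v)$ | least length of a chain of cocyclic nodes from $u$ to $v$ |
| $X_j$, $P_j$ | cells and prefixes of a layout |
| $g(\kappa)$ | $(3k+4)\kappa$, a bound on the segments and on the gates of a cell |
| $\mathrm{one}(S)$ | least cost of a solution on $S$ with a single source |
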